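# Noise Splits the Local Minimum of Zero-point Attracting Projection, but Not of Its Block Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-point attracting projection (ZAP) and its block version (BZAP) minimize a nonconvex sparsity penalty over the solutions of $y=Ax$. Under noise, the local minima near the true signal are known to have small error. We ask how many of them there are. For Gaussian measurements with proportional dimensions, the answer depends on whether the block length $D$ exceeds one. For every $D\ge2$ and every sufficiently high constant signal-to-noise ratio (SNR), there is exactly one with overwhelming probability, and this persists under perturbations of the data of constant relative size. For $D=1$ the expected number is $\exp(\Theta(m/\sqrt{\mathrm{SNR}}))$, where $m$ is the number of measurements. We find the constant in this exponent at high SNR, and show that a typical instance acquires that many local minima after a small rank-one perturbation.

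## 1. Introduction

Compressed sensing seeks a sparse vector $\bar x\in\mathbb R^n$ from $m<n$ measurements $y=A\bar x+v$, where $v$ is noise. In the block-sparse model [1], $\bar x$ consists of $N$ blocks of length $D$, of which $K$ are nonzero. The BZAP algorithm of Liu, Jin and Gu [2] applies projected gradient steps to the cost
$$J(x)=\sum_{k=1}^N F_\alpha(\|x_k\|),\qquad F_\alpha(w)=1-(1-\alpha w)_+^2,$$
on the solution space $L=\{x:Ax=y\}$. The case $D=1$ is ZAP [3], and $F_\alpha$ is the minimax concave penalty [4].

Without noise, $\bar x$ is an isolated local minimum. Theorem 1 of [2] bounds the error of the minimizer of $J$ near $\bar x$ when noise is present. A gradient method, however, can stop at any local minimum. Does noise merely move the minimum at $\bar x$, or does it split it?

Earlier results leave this open. Chen and Gu [5] confine the nearby local minima of ZAP to a ball whose radius is proportional to the noise, but do not count them. For penalized least squares, Loh and Wainwright bound the error of all stationary points [6] and prove uniqueness when the penalty dominates the noise [7]. That mechanism is unavailable here, because the constraint forces the noise to be fitted. Non-rigorous replica calculations for scalar penalties [8], [9] predict a rugged landscape, in particular whenever noiseless reconstruction fails.

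In this paper we show that the answer changes between $D=1$ and $D=2$. Let $\sigma^2$ be the noise variance. For $D\ge2$, the local minimum stays unique until $\alpha\sigma$ is of order $m^{1/2}$. For $D=1$, the expected number of local minima starts to grow exponentially once $\alpha\sigma$ is of order $m^{-1/2}$.

The reason is a dimension count. An active block supplies $D$ unknowns but at most one direction of negative curvature. For $D\ge2$ we prove that the active unknowns outnumber the equations, while the flat and concave directions are fewer than the equations. For $D=1$ all three numbers coincide at a local minimum.

We count with the Kac–Rice formula, as is customary for random landscapes [10]. The Gaussian model that emerges is the one known from message passing with block soft thresholding [11]. The curvature of the block norm has been used to study robust convex recovery in [12].

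Section 2 describes the stationary points of $J$. Sections 3 and 4 treat $D\ge2$ and $D=1$, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_{2,1}=\sum_k\|x_k\|$, and $A^*$, $A^\dagger$ for the transpose and pseudo-inverse. The block support of $\bar x$ is $T$, and $N'=N-K$. A subscripted set selects blocks or columns. The variable $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^D$.

## 2. Stationary Points of the Block ZAP Cost

### 2.1 Setting

The entries of $A$ are independent $N(0,1)$, and $v\sim N(0,\sigma^2I)$ is independent of $A$. The block length $D$ is fixed, and
$$m\to\infty,\qquad m/n\to\delta_1\in(0,1),\qquad KD/m\to\delta_2\in[0,1).$$
Put $\delta=\lim (m-KD)/(n-KD)\in(0,1)$. All statements are for large $m$. Positive constants $c,C$ depend only on $D,\delta_1,\delta_2$ and on their subscripts.

The signal is deterministic, with $\|\bar x_k\|\ge2/\alpha$ for $k\in T$. We measure the noise by
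$$\varepsilon=\alpha\sigma/\sqrt m,$$
and assume $\log(1/\varepsilon)=o(m)$. If $K\asymp m$ and the nonzero blocks have norms of order $1/\alpha$, then $\mathrm{SNR}\asymp\varepsilon^{-2}$.

For a small constant $\rho\ge\varepsilon$, let $\mathcal N=\mathcal N(A,v)$ be the number of local minima of $J|_L$ in
$$U=\{x:\|x-\bar x\|<\rho\sqrt m/\alpha\}.$$
This contains the ball of radius $1/\alpha$ used in [2]. An *$r$-perturbation* is a pair $(A',v')$ with $\|A'-A\|\le r\sqrt m$ and $\|v'-v\|\le r\sigma\sqrt m$. Its measurements are $A'\bar x+v'$.

In the proofs we rescale so that $\alpha=1$, and write $f=J/2$ and $h=x-\bar x$. Then $\|x\|_{2,1}-f(x)$ has gradient $\Pi(x)$, where $\Pi$ projects each block onto the unit ball. Every local minimum is therefore *stationary*: $x\in L$ and
$$q:=u-\Pi(x)=A^*\lambda\quad\text{for some }u\in\partial\|x\|_{2,1},\ \lambda\in\mathbb R^m .$$
Here $q_k=(1-\|x_k\|)_+u_k$. Thus $\|q_k\|\le1$, and $\|q_k\|\le\|h_k\|$ for $k\in T$.

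Almost surely, any $m$ columns of $A$ are independent and $y$ is not a combination of fewer than $m$ columns. So the block support $S$ of any $x\in L$ has $D|S|\ge m$, and we consider only such supports. For $x\in U$, all but $4\rho^2m$ blocks of $S\setminus T$ have $\|q_k\|\ge1/2$. Hence
$$\|q_S\|^2\ge cm. \tag{1}$$
In particular $\lambda$ is nonzero, and it is determined by $x$.

### 2.2 A counting formula

We use two published results.

*Singular values* [13, Theorem II.13]. With probability at least $1-2e^{-s^2/2}$, the singular values of an $i\times j$ standard Gaussian matrix, $i\ge j$, lie within $\sqrt j+s$ of $\sqrt i$.

*Kac–Rice formula* [14, Chapter 6]. Let $Z$ be a smooth Gaussian field such that each $Z(s)$ is nondegenerate. If $Z$ has more components than parameters, it almost surely has no zeros. If the two numbers agree, its zeros are almost surely nonsingular, and for nonnegative measurable weights $\Psi$,
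$$\mathbb E\sum_{Z(s)=0}\Psi=\int p_{Z(s)}(0)\,\mathbb E\big[\,|\det Z'(s)|\,\Psi\mid Z(s)=0\big]\,ds. \tag{2}$$

For each $S$, use the coordinates $\xi=(x_S,u_{S^c})\in\mathbb R^n$ and the field
$$Z(\xi,\lambda)=(A^*\lambda-q,\ Ah-v),\qquad\lambda\ne0.$$
The strata on which some $\|x_k\|=1$, or some $\|u_k\|=1$ with $k\notin S$, have lower dimension and almost surely carry no zeros. Put
$$\ell=\|\lambda\|,\qquad R^2=\sigma^2+\|h\|^2,\qquad Q^2=\|q\|^2+\langle q,h\rangle^2/\sigma^2 .$$
Conditioning first on $A^*\lambda$ shows that the density of $Z$ at zero is
$$p=(2\pi)^{-(n+m)/2}\,\ell^{-n}\sigma^{-1}R^{1-m}e^{-Q^2/(2\ell^2)} . \tag{3}$$
Take an orthonormal basis of $\mathbb R^m$ starting with $\lambda/\ell$. The conditional law given $Z=0$ is then
$$A=\begin{pmatrix}q^*/\ell\\ G\Sigma^{1/2}\end{pmatrix},\qquad v=Ah,\qquad \Sigma=I-\frac{hh^*}{R^2}, \tag{4}$$
where $G$ is an $(m-1)\times n$ standard Gaussian matrix.

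The derivatives $\partial x/\partial\xi$ and $\partial q/\partial\xi$ have a common orthonormal eigenbasis. Their eigenvalue pairs $(\zeta_i,\nu_i)$ are:

- $(0,1)$ on blocks with $x_k=0$;
- $(1,0)$ on blocks with $\|x_k\|>1$;
- on the other blocks, $(1,-1)$ along $x_k$, and $(1,\|x_k\|^{-1}-1)$ in the $D-1$ orthogonal directions.

In this basis the Cauchy–Binet formula gives
$$\pm\det Z'=\sum_{|I|=m}(\det A_I)^2\prod_{i\in I}\zeta_i\prod_{i\notin I}\nu_i. \tag{5}$$
Let $\Sigma_I$ be the principal submatrix of $\Sigma$, and put $b_I=(\det\Sigma_I)\,q_I^*\Sigma_I^{-1}q_I\le Q^2$. Under (4), rotation invariance shows that $(\det A_I)^2$ has the law of $b_I\ell^{-2}$ times a product of independent chi-square variables with $1,\dots,m-1$ degrees of freedom. The second moment of this product is at most $m^2(m-1)!^2$. By Cauchy–Schwarz, for every event $\mathcal E$,
$$\mathbb E(\det A_I)^2=\frac{(m-1)!\,b_I}{\ell^2},\qquad \mathbb E[(\det A_I)^2\,1_{\mathcal E}]\le m\sqrt{\mathbb P(\mathcal E)}\;\mathbb E(\det A_I)^2. \tag{6}$$

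### 2.3 Typical stationary points

Let $\tau$ be $R/\sqrt m$ rounded up, and $t$ be $\sqrt{n-m}/Q$ rounded down, to integer powers of $e^{1/m}$. On $U$ we have $\varepsilon\le\tau\le2\rho$ and, using (1), $c\varepsilon\le t\le C$. Define
$$\theta=t\tau\le C\rho,\qquad g=\frac{h+\theta q}{\tau},\qquad g_0=\frac{\sigma-\theta\langle q,h\rangle/\sigma}{\tau}.$$
The cross terms cancel in the sum of squares, so
$$\|g\|^2+g_0^2=R^2/\tau^2+t^2Q^2\le n. \tag{7}$$
For $k\notin T$, the definition of $q$ gives
$$\|u_k\|=\min(1,\|g_k\|/t),\qquad 0\le\|x_k\|-\tau(\|g_k\|-t)_+\le\theta\tau\|g_k\|. \tag{8}$$

Let $\omega_t(s)=\big(D-(D-1)t/s\big)1\{s>t\}$. Its mean $\mathbb E\,\omega_t(\chi)$ decreases strictly and continuously from $D$ to $0$. Define $t_*$ and $\mu_j$ by
$$\mathbb E\,\omega_{t_*}(\chi)=D\delta,\qquad \mu_j=\mathbb E(\chi-t_*)_+^j .$$
Call $(\xi,\lambda)$ *$\eta$-typical* if the following hold:

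- $|t-t_*|\le\eta$, $\ |\ell t-1|\le\eta$, and $|g_0|\le\eta\sqrt m$;
- the empirical laws of $(\|g_k\|)_{k\notin T}$ and of $(\|g_k\|)_{k\le N}$ are within $\eta$ of the law of $\chi$ in quadratic Wasserstein distance.

**Lemma 1.** *(a) For each $\eta>0$ there is $\rho_\eta>0$ such that, for $\rho\le\rho_\eta$, the expected number of stationary points in $U$ that are not $\eta$-typical is at most $e^{-c_\eta m}$.*

*(b) Suppose that events $\mathcal E(\xi,\lambda)$ have probability at most $s$ under (4). Then the expected number of stationary points in $U$ at which $\mathcal E$ occurs is at most $e^{C\rho m}\sqrt s$.*

*Proof.* In (2), bound (5) term by term, using (6) and $b_I\le Q^2$. Polar coordinates give
$$\int p\,\frac{(m-1)!\,Q^2}{\ell^2}\,d\lambda=\frac{2^{1-m}(m-1)!\,\Gamma(\frac{n-m}2+1)}{\pi^{n/2}\,\Gamma(\frac m2)\,\sigma R^{m-1}Q^{n-m}}
=e^{o(m)}\frac{\theta^{n-m}}{(2\pi e\tau^2)^{n/2}} .$$
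The last step uses Stirling's formula and $R/\sigma=e^{o(m)}$. Under the normalized integrand, $Q/\ell$ is a chi variable with $n-m+2$ degrees of freedom. So the region $|\ell t-1|>\eta$ contributes a fraction at most $e^{-c_\eta m}$.

Put $p_i=\zeta_i/(\zeta_i+\theta|\nu_i|)$ and $Y=\sum_ip_i-m$. Hoeffding's inequality for independent Bernoulli$(p_i)$ variables gives
$$\sum_{|I|=m}\prod_{i\in I}\zeta_i\prod_{i\notin I}\theta|\nu_i|\le e^{-2Y^2/n}\prod_i(\zeta_i+\theta|\nu_i|)\le e^{C\rho m-2Y^2/n}\prod_i(\zeta_i+\theta\nu_i).$$
Fix one of the $e^{o(m)}$ possible pairs $(\tau,t)$. The last product is the Jacobian of $\xi\mapsto\tau g$. This map is injective, jointly over all $S$, because $\theta<1$ and $\langle q'-q,x'-x\rangle\ge-\|x'-x\|^2$. Changing variables and using (7), we find that the stationary points with this pair have mean measure at most
$$e^{C\rho m+o(m)}\;e^{-g_0^2/2-2Y^2/n}\;(2\pi)^{-n/2}e^{-\|g\|^2/2}\,dg. \tag{9}$$
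Integrating, with the extra factor $m\sqrt s$ from (6), proves (b).

For (a), the factor $e^{-g_0^2/2}$ handles the condition on $g_0$. The two Wasserstein distances are $Cm^{-1/2}$-Lipschitz in $g$, and their Gaussian means tend to zero. So they exceed $\eta$ on a set of Gaussian measure at most $e^{-c_\eta m}$.

It remains to treat $t$. By (7), at most $\tau^2n$ blocks have $\tau\|g_k\|\ge1$. On any other block in $T$, all $p_i$ equal $1$. On any other active block, the $p_i$ equal $1/(1+\theta)$ once and $(1-t/\|g_k\|)/(1-\theta)$ with multiplicity $D-1$. Hence
$$Y=\sum_{k\notin T}\omega_t(\|g_k\|)-(m-KD)+O(\rho m).$$
Suppose $|t-t_*|>\eta$ and $\rho$ is small. By Hoeffding's inequality, $|Y|\ge c_\eta m$ outside a set of Gaussian measure $e^{-c_\eta m}$. In every case the gain outweighs the factor $e^{C\rho m}$ in (9) once $\rho$ is small. ∎

Write $\approx$ for equality up to a factor that is uniformly as close to $1$ as desired when $\eta,\tau$ are small and $m$ is large. At a typical point, (8) and $\langle q,h\rangle=\|x_{T^c}\|_{2,1}+O(\tau^2m)$ give
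$$\langle q,h\rangle\approx\|x_{T^c}\|_{2,1}\approx\tau N'\mu_1,\qquad \|x_{T^c}\|^2\approx\tau^2N'\mu_2. \tag{10}$$
The bound on $g_0$ then yields
$$\sigma^2\approx\tau^2N't_*\mu_1,\qquad\text{so}\qquad R\le C\sigma\quad\text{and}\quad \Sigma\succeq cI. \tag{11}$$

### 2.4 A growth inequality

Let $0<\gamma<1/2$ and $E\subset T^c$. Define $W(u,\gamma,E)$ as the space of vectors whose $k$th block is

- arbitrary, if $k\in T\cup E$;
- a multiple of $u_k$, for the other $k$ with $\|u_k\|\ge1-\gamma$;
- zero otherwise.

Call $(A,u)$ *$\gamma$-regular* if $\|A\|\le\sqrt m/\gamma$, and $\|Az\|\ge\gamma\sqrt m\|z\|$ whenever $z\in W(u,\gamma,E)$ and $|E|\le\gamma m$.

**Lemma 2.** *Let $(A,u)$ be $\gamma$-regular, with $u_k\in\partial\|x_k\|$ for $k\notin T$. For any $x'$, put $\Delta=x'-x$ and $\beta=\sum_{k\notin T}(\|x'_k\|-\langle u_k,x'_k\rangle)$. Then*
$$\|\Delta\|^2\le C_\gamma\Big(\frac{\beta\,\|x'-\bar x\|}{\sqrt m}+\frac{\|A\Delta\|^2}{m}\Big).$$

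*Proof.* Let $E$ index the $\lfloor\gamma m\rfloor$ largest blocks of $x'_{T^c}$. Let $z$ be the projection of $\Delta$ onto $W(u,\gamma,E)$, and let $\beta_k\ge0$ be the $k$th term of $\beta$. Consider $k\notin T\cup E$, so that $\|x'_k\|\le\|x'-\bar x\|/\sqrt{\gamma m}$.

If $\|u_k\|\ge1-\gamma$, then $\Delta_k-z_k$ is the component of $x'_k$ orthogonal to $u_k$. Its squared norm is at most $2\|x'_k\|\beta_k$. Otherwise $x_k=0$ and $\|\Delta_k\|^2\le\|x'_k\|\beta_k/\gamma$.

Summing gives $\|\Delta-z\|^2\le C_\gamma\beta\|x'-\bar x\|/\sqrt m$. Finally, $\gamma\sqrt m\|z\|\le\|A\Delta\|+\|A\|\,\|\Delta-z\|$. ∎

We also need the convex function $f_0(x)=\|x\|_{2,1}-\langle\Pi(\bar x),x\rangle$. Up to a constant, it is $f$ with its concave part linearized at $\bar x$.

**Lemma 3.** *There is a constant $M$ such that, for small $\varepsilon$ and $r$, the following holds with probability at least $1-e^{-cm}$. For every $r$-perturbation, both $f$ and $f_0$ have a local minimum on the solution space with $\|h\|<M\sigma$.*

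*Proof.* Apply the singular value bound with a union bound over $E$. With the stated probability, and for some constant $\gamma$, every $r$-perturbation has $(A',0)$ $\gamma$-regular, $\|A'^\dagger\|\le C/\sqrt m$ and $\|v'\|\le2\sigma\sqrt m$.

Lemma 2, applied at $\bar x$ with $M$ large, shows that every solution with $\|h\|=M\sigma$ has $\|x_{T^c}\|_{2,1}\ge cM\sigma\sqrt m$. There, both functions exceed their values at $\bar x$ by at least
$$\|x_{T^c}\|_{2,1}-\|h\|^2/2\ge(cM-M^2\varepsilon)\sigma\sqrt m.$$
At the interior solution $\bar x+A'^\dagger v'$ the excess is at most $C\sigma\sqrt m$, since both functions are $2\sqrt N$-Lipschitz. Take $M$ large and then $\varepsilon$ small. The minimum over the closed ball is then attained in its interior. ∎

## 3. Uniqueness of the Local Minimum Point for $D\ge2$

**Theorem 1.** *Let $D\ge2$ and let $\rho$ be a sufficiently small constant. There are constants $\varepsilon_0,r>0$ such that, for $\varepsilon\le\varepsilon_0$, the following holds with probability at least $1-e^{-cm}$.*

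*(a) $U$ contains exactly one stationary point $\hat x$. It is a local minimum, $\|\hat x-\bar x\|\le C\sigma$, and*
$$\langle w,x-\hat x\rangle\ge2\alpha^2\|x-\hat x\|^2\qquad\text{for all }x\in L\cap U,\ w\in\partial J(x). \tag{12}$$

*(b) The same is true simultaneously for all $r$-perturbations of $(A,v)$.*

*Moreover, $|\mathbb E\mathcal N-1|\le e^{-cm}$.*

*Proof.* First, we count dimensions. Since $D\ge2$, we have $1<\omega_t(s)<D$ for $s>t$. Therefore
$$\mathbb P(\chi>t_*)<D\delta<D\,\mathbb P(\chi>t_*).$$
Also $m-KD\sim N'D\delta$. By (8), there are constants $c_1,\gamma_1,\eta>0$ such that every $\eta$-typical point satisfies
$$KD+\#\{k\notin T:\|u_k\|\ge1-\gamma_1\}\le(1-2c_1)m,\qquad D|S_1|\ge(1+c_1)m, \tag{13}$$
where $S_1=T\cup\{k\notin T:\|g_k\|\ge(1+\gamma_1)t\}$.

Next, fix a typical point. We claim that for some constant $\gamma$, with probability $1-e^{-cm}$ under (4),
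$$(A,u)\text{ is }\gamma\text{-regular},\qquad \|A_{S_1}^*w\|\ge c\sqrt m\,\|w\|\quad\text{for all }w\in\mathbb R^m. \tag{14}$$

With this probability, $\|A\|\le\|q\|/\ell+\|G\|\le C\sqrt m$. For $\gamma\le\min(\gamma_1,c_1/D)$, each $W=W(u,\gamma,E)$ has dimension at most $(1-c_1)m$. Apply the singular value bound to $G$ on $\Sigma^{1/2}W$ and use (11). This gives $\|Az\|\ge c\sqrt m\|z\|$ on $W$ except with probability $e^{-cm}$, where $c$ does not depend on $\gamma$. A union bound over $E$ proves regularity for small $\gamma$.

For the second claim, write $w=(w_1,w')$ in the basis of (4). The vectors supported on $S_1$ and orthogonal to $q$ form a space $V$ of dimension at least $(1+c_1)m-1$. The singular value bound on $\Sigma^{1/2}V$ gives
$$\|A_{S_1}^*w\|\ge\sup_{z\in V,\ \|z\|=1}\langle w',G\Sigma^{1/2}z\rangle\ge c\sqrt m\,\|w'\|.$$
As in (1), $\|q_{S_1}\|^2\ge cm$, so also $\|A_{S_1}^*w\|\ge c\sqrt m|w_1|-C\sqrt m\|w'\|$. Together these prove (14).

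Call a stationary point *good* if it is typical and satisfies (14). By Lemma 1, for small $\rho$ the expected number of stationary points in $U$ that are not good is at most $e^{-cm}$.

We now prove uniqueness. Let $x$ be stationary with $(A,u)$ $(\gamma/2)$-regular. For any $x'$ and any $q'=u'-\Pi(x')$ with $u'\in\partial\|x'\|_{2,1}$, convexity of the norm and the $1$-Lipschitz property of $\Pi$ give
$$\langle q'-q,\Delta\rangle\ge\beta-\|\Delta\|^2. \tag{15}$$
If $x'\in L\cap U$, then $A\Delta=0$ and $\langle q,\Delta\rangle=0$. Lemma 2 gives $\|\Delta\|^2\le C\rho\beta\le\beta/2$ for small $\rho$. Thus $\langle q',\Delta\rangle\ge\|\Delta\|^2$. This is (12), and it excludes any other stationary point in $U$.

Lemma 3 supplies a local minimum, so (a) follows. Also, $\mathcal N$ is at most one plus the number of stationary points that are not good. This gives the bound on $\mathbb E\mathcal N$.

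Finally, we prove (b). Let $x$ be the good point of $(A,v)$. Let $x'\in U$, with multiplier $\lambda'$, be the local minimum given by Lemma 3 for an $r$-perturbation. By the preceding argument, it suffices to show that $(A',u')$ is $(\gamma/2)$-regular.

By (14), $\|\lambda\|,\|\lambda'\|\le C$. Also $\|\Delta\|\le C\sigma$, and $A\Delta=(A-A')(x'-\bar x)+v'-v$ has norm at most $Cr\sigma\sqrt m$. Since
$$q'-q=A^*(\lambda'-\lambda)+(A'-A)^*\lambda', \tag{16}$$
we get $\langle q'-q,\Delta\rangle\le Cr\sigma\sqrt m$. Then (15) and Lemma 2 give $\|\Delta\|^2\le C\varepsilon\|\Delta\|^2+Cr\sigma^2$. Hence $\|\Delta\|\le C\sqrt r\,\sigma$.

For $k\in S_1\setminus T$, (8) and (11) give $\|x_k\|\ge\gamma_1\theta\ge c\sigma/\sqrt m$, and $\|u'_k-u_k\|\le2\|\Delta_k\|/\|x_k\|$. On $T$ we have $\|q_T\|,\|q'_T\|\le C\sigma$. With $\phi=\sqrt r+\varepsilon$, it follows that $\|(q'-q)_{S_1}\|\le C\phi\sqrt m$. By (14) and (16), $\|\lambda'-\lambda\|\le C\phi$. Using (16) again, $\|u'-u\|\le C\phi\sqrt m$.

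So $\|u'_k-u_k\|\le C\phi$ for all $k\in T^c$ outside a set $E_0$ of at most $\gamma m/2$ blocks. Let $\phi$ be small and $|E|\le\gamma m/2$. Replacing $u'_k$ by $u_k$ outside $T\cup E\cup E_0$ moves any unit vector of $W(u',\gamma/2,E)$ by at most $C\phi$, into $W(u,\gamma,E\cup E_0)$. Hence $(A',u')$ is $(\gamma/2)$-regular when $r$ and $\varepsilon_0$ are small. ∎

We remark on a consequence for the algorithm. By (12), a BZAP step of length $\kappa_i$ from a point of $L\cap U$ satisfies
$$\|x(i+1)-\hat x\|^2\le(1-4\alpha^2\kappa_i)\|x(i)-\hat x\|^2+4\alpha^2N\kappa_i^2 .$$
Take small steps with $\kappa_i\to0$ and $\sum\kappa_i=\infty$. Then every run started in $L$ within $\rho\sqrt m/(2\alpha)$ of $\hat x$ converges to the same point $\hat x$. The guarantee of [5] locates the iterates only up to the noise level.

## 4. Splitting of the Local Minimum Point for $D=1$

For $D=1$ we have $\mathbb P(\chi>t_*)=\delta$ and $\mu_1=\sqrt{2/\pi}\,e^{-t_*^2/2}-\delta t_*$. Define
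$$\Lambda=\alpha\sigma\sqrt{(m-K)\,\delta t_*/\mu_1}\;\asymp\;\varepsilon m .$$

**Theorem 2.** *Let $D=1$ and let $\rho$ be a sufficiently small constant. For every $\eta'\in(0,1)$ there is $\varepsilon_1>0$ such that the following holds for $\varepsilon\le\varepsilon_1$.*

*(a) $e^{(1-\eta')\Lambda}\le\mathbb E\mathcal N\le e^{(1+\eta')\Lambda}$.*

*(b) Suppose $\Lambda/\log m\to\infty$. With probability tending to one, there is a $C\varepsilon$-perturbation with $A'-A$ of rank one and $\mathcal N(A',v')\ge e^{(1-\eta')\Lambda}$.*

*Proof.* First, we show that a stationary point in $U$ is, almost surely, a local minimum exactly when $|S|=m$. If $|S|=m$, the derivative of $f$ along any nonzero $\Delta\in\ker A$ is $\sum_{k\notin S}(|\Delta_k|-u_k\Delta_k)>0$.

If $|S|>m$, some nonzero $\Delta\in\ker A$ is supported on $S$. It has more than $m$ nonzero entries, while at most $K+\rho^2m<m$ entries have $|x_k|>1$. So the second derivative of $f$ along $\Delta$ is negative.

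When $|S|=m$, (5) reduces to $(\det A_S)^2$. The local minima therefore have a mean measure $\mathsf M$ on $(\xi,\lambda)$ with density $(m-1)!\,p\,b_S/\ell^2$.

Next, we compare with $f_0$. Formulas (2)–(6) apply to it with $q$ replaced by
$$q^0=q+a,\qquad a=\Pi(x)-\Pi(\bar x),\qquad |a_k|\le|h_k|.$$
Write $p^0,Q_0,b^0_S$ for the resulting quantities. Now $\nu_i=0$ on $S$, so (5) vanishes for $|S|>m$. Almost surely, then, all stationary points of $f_0$ have $|S|=m$ and are strict minima.

Since $f_0$ is convex, piecewise linear and nonnegative, there is exactly one such point. Its mean measure $\mathsf P$ is thus a probability measure, and on $U$,
$$\frac{d\mathsf M}{d\mathsf P}=\frac{b_S}{b_S^0}\,e^X,\qquad e^X=\frac p{p^0},\qquad X=\frac{Q_0^2-Q^2}{2\ell^2}. \tag{17}$$

We now show that both measures concentrate on the same set. Apply Lemma 1 with a fixed small $\eta$, and use (11). After enlarging $M$, this gives $\mathsf M(\|h\|>M\sigma)\le e^{-cm}$. Now let $\eta$ be arbitrarily small, and let $\mathcal T$ be the set of $\eta$-typical points with $|S|=m$ and $\|h\|\le M\sigma$. When $M\varepsilon<\rho_\eta$, Lemma 1 gives $\mathsf M(\mathcal T^c)\le e^{-c_\eta m}$.

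Under $\mathsf P$, Lemma 3 and $\|q^0\|\ge\sqrt{m-K}$ show that $\|h\|\le M\sigma$ and $\ell\ge c$, except with probability $e^{-cm}$. On this set,
$$\Sigma\succeq cI,\qquad \|a\|\le M\sigma,\qquad Q\le C\sqrt m,\qquad |Q-Q_0|\le\|a\|R/\sigma\le C\sigma.$$
With (1), these give $b_S/b_S^0=1+O(\varepsilon)$ and $|X|\le C\varepsilon m$. By (17), $\mathsf P(\mathcal T^c)$ is also exponentially small when $\varepsilon$ is small.

It remains to evaluate $X$ on $\mathcal T$, where $\tau\le C\varepsilon$. Expanding,
$$\tfrac12(Q_0^2-Q^2)=\langle q,a\rangle+\frac{\langle q,h\rangle\langle a,h\rangle}{\sigma^2}+O(\sigma^2).$$
Here $\langle q,a\rangle=\|x_{T^c}\|_{1}+O(\sigma^2)$ and $\sigma^2=O(\varepsilon\Lambda)$.

If $\tau|g_k|<1$, then $a_k=x_k$ for $k\notin T$, and $a_k=0$ for $k\in T$. The other entries have $|h_k|\le2\tau|g_k|$. By the Wasserstein condition, their contribution to $\|g\|^2/m$ vanishes as $\eta,\tau\to0$. Hence $\langle a,h\rangle\approx\tau^2N'\mu_2$. By (10), (11) and $\ell\approx1/t_*$,
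$$X\approx t_*^2\tau N'\mu_1\Big(1+\frac{\mu_2}{t_*\mu_1}\Big)=t_*\tau N'\delta\approx\Lambda. \tag{18}$$
The equality uses Gaussian integration by parts: $t_*\mu_1+\mu_2=\mathbb E[\chi(\chi-t_*)_+]=\delta$.

Integrating (17) over $\mathcal T$ proves (a). The remaining errors, $O(\varepsilon)$ and $e^{-c_\eta m}$, are both $o(\Lambda)$ because $\log(1/\varepsilon)=o(m)$.

Finally, we prove (b). Let $(\xi,\lambda)$ describe the minimizer of $f_0$, and set
$$A'=A-\lambda a^*/\ell^2,\qquad v'=A'h .$$
On $\mathcal T$ we have $\|A'-A\|\le C\sigma$ and $\|v'-v\|\le C\sigma^2$, so this is a $C\varepsilon$-perturbation. It replaces the first row $q^{0*}/\ell$ in (4) by $q^*/\ell$. It therefore carries the conditional law for $f_0$ to the conditional law for $f$.

Let $\mathcal B=\{\mathcal N(A',v')<e^{(1-\eta')\Lambda}\}$. Formula (2) for $f$, with the expectation below taken under the conditional law for $f_0$, gives
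$$\int_{\mathcal T}p\;\mathbb E[(\det A'_S)^2\,1_{\mathcal B}]\,d\xi\,d\lambda\le e^{(1-\eta')\Lambda}.$$
Indeed, the left side counts local minima only on instances that have fewer than $e^{(1-\eta')\Lambda}$ of them.

Let $\mathcal E=\{|\det A'_S|<m^{-8}|\det A_S|\}$. By (18) we may assume $X\ge(1-\eta'/2)\Lambda$ on $\mathcal T$. Formula (2) for $f_0$ then gives
$$\mathbb P(\mathcal T\cap\mathcal B\cap\mathcal E^c)=\int_{\mathcal T}e^{-X}p\;\mathbb E[(\det A_S)^2\,1_{\mathcal B\cap\mathcal E^c}]\,d\xi\,d\lambda\le m^{16}e^{-\eta'\Lambda/2}\to0 .$$

To bound $\mathcal E$, expand both determinants along the first row. By rotation invariance, their ratio has the conditional law of $(b_S/b_S^0)^{1/2}Z_1/Z_2$, where $Z_1,Z_2$ are correlated standard normal variables. So the conditional probability of $\mathcal E$ is at most
$$\mathbb P(|Z_1|<2m^{-4})+\mathbb P(|Z_2|>m^4)\le Cm^{-4}.$$
By (6), $\mathbb P(\mathcal T\cap\mathcal E)\le C/m$. Since $\mathsf P(\mathcal T)\to1$, (b) follows. ∎

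We now compare the two algorithms. If every entry in the nonzero blocks has magnitude at least $2/\alpha$, both theorems apply to the same data, with $KD$ in place of $K$ in Theorem 2. For ZAP, $\mathbb E\mathcal N\to1$ exactly when $\alpha\sigma\sqrt m\to0$. For BZAP it holds up to $\alpha\sigma=\varepsilon_0\sqrt m$. By this measure, blocks of length two already raise the tolerable noise amplitude by a factor of order $m$.

When $\alpha\sigma<1/M$, both proofs remain valid with $U$ replaced by the ball of radius $1/\alpha$ used in [2]. For a small constant $\alpha\sigma$, that ball contains $e^{\Theta(\sqrt m)}$ local minima of ZAP on average, and one of BZAP.

## 5. Conclusion

Under weak noise, the BZAP cost with any $D\ge2$ has a single stationary point near the signal, and this survives perturbations of constant relative size. For ZAP, the expected number of nearby local minima is $e^{(1+o(1))\Lambda}$ as $\varepsilon\to0$. When $\Lambda\gg\log m$, a typical instance is within relative distance $O(\varepsilon)$ of one with at least $e^{(1-o(1))\Lambda}$ local minima.

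We have not proved that the unperturbed ZAP instance has exponentially many local minima with high probability. The typical exponent may be smaller than $\Lambda$, and determining it remains open.

## References

[1] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[2] J. Liu, J. Jin, and Y. Gu, "Efficient recovery of block sparse signals via zero-point attracting projection," *Proc. IEEE ICASSP*, 2012.

[3] J. Jin, Y. Gu, and S. Mei, "A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[4] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[5] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," arXiv:1211.7089.

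[6] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," arXiv:1305.2436.

[7] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," arXiv:1412.5632.

[8] A. Sakata and Y. Xu, "Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis," arXiv:1711.02795.

[9] A. Sakata and T. Obuchi, "Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control," arXiv:1902.07436.

[10] Y. V. Fyodorov, "Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices," *Phys. Rev. Lett.*, vol. 92, 2004.

[11] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

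[12] J. Fadili, T. T. A. Nghia, and T. T. T. Tran, "Sharp, strong and unique minimizers for low complexity robust recovery," *Inf. Inference*, vol. 12, 2023.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
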